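\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\SO}{\operatorname{SO}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\SD}{\operatorname{SD}}
\newcommand{\Per}{\operatorname{Per}}

\begin{document}

\title{Dimension-free Log-Sobolev Inequalities and Stein Factors\\ for Matrix Fisher and Bingham Distributions}
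\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stein goodness-of-fit tests avoid normalization constants by comparing scores, and they can therefore overlook large differences between distributions.
A log-Sobolev inequality for the model limits this effect.
We prove that the Fisher distribution on the rotation group and the Bingham distribution on the Grassmann manifold satisfy such an inequality with one absolute constant, for every dimension and every parameter matrix.
The bound is optimal up to an absolute factor in each dimension.
Hence the $L^2$ Stein discrepancy dominates the Kullback--Leibler divergence, the Wasserstein distance and the maximum mean discrepancy uniformly over these models.
The proof shows that the Langevin semigroup contracts the oscillation of log-densities along a family of circles.
It also gives a mixing time that is logarithmic in the dimension and independent of the parameter.
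Finally, we separate the first and second order Stein operators: for Fisher distributions, bounded vector fields control total variation uniformly in the parameter, whereas bounded gradient fields do not.
\end{abstract}

\section{Introduction}

Orientations, frames and subspaces are observed in fields ranging from cardiology to computer vision \cite{chikuse,mardia}.
The standard model for a random $n\times n$ rotation is the Fisher distribution
\begin{equation}\label{eq:model}
q_\Theta(X)\propto\exp\big(\tr(\Theta^\top X)\big).
\end{equation}
The same formula on symmetric orthogonal matrices gives the Bingham distribution of a random subspace.
Neither normalization constant is elementary.

Xu and Matsuda \cite{xu} developed Stein goodness-of-fit tests for such models, with Eq.\eqref{eq:model} as their leading example.
Their first and second order tests use only the score of the model.
Their zeroth order test is the maximum mean discrepancy (MMD) test, which needs the normalized model.
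They compared the three for the uniform null on the circle.
For a general null, it remains to understand how much is lost by using only the score.
The loss can be severe, because score-based methods barely see the weights of separated modes \cite{wenliang}.
It is governed by the log-Sobolev constant of the model \cite{koehler}.

This constant is difficult to bound for Eq.\eqref{eq:model}.
The log-density typically has exponentially many saddle points, and the singular values of $\Theta$ may lie on many different scales.
Curvature arguments apply only when $\|\Theta\|_{\rm op}$ is at most a small multiple of $n$.
Perturbation of the uniform distribution loses a factor exponential in the size of $\Theta$.

In this paper, we prove that there is an absolute constant $C_0$ with
\begin{equation}\label{eq:main}
\KL(p\|q_\Theta)\le\frac{C_0}{4}\,\E_p\Big|\nabla\log\frac{p}{q_\Theta}\Big|^2
\end{equation}
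for all $n$, all $\Theta$ and all smooth positive densities $p$ (Theorem~\ref{thm:lsi}).
After the background in Section~\ref{sec:background}, Section~\ref{sec:circles} reduces the second order Stein operator to a diffusion on the circle and states a contraction theorem for that diffusion.
Section~\ref{sec:gof} gives Eq.\eqref{eq:main}, its consequences for goodness of fit, and an extension to interacting variables.
Section~\ref{sec:comparison} bounds the solutions of the Stein equation and compares the operators of different orders.
Proofs are collected in the supplementary material.

\section{Background}\label{sec:background}

\subsection{Distributions on Matrix Manifolds}

Throughout, $n\ge2$ and $\M$ is one of the two manifolds below.
Its metric is induced by $|A|^2=\frac12\tr(A^\top A)$, and densities are taken with respect to the volume element.
We write $q=q_\Theta$.
The letters $c$ and $C$ denote positive absolute constants.

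\paragraph{Rotation group}
On $\M=\SO(n)$, the parameter $\Theta$ is any real $n\times n$ matrix, of any rank and with either sign of the determinant.

\paragraph{Grassmann manifold}
For $1\le k<n$, we identify a $k$-dimensional subspace having orthogonal projection $\Pi$ with $X=2\Pi-I$.
Thus
\[
\M=\Gr(k,n)=\{X\in\operatorname{O}(n)\mid X=X^\top,\ \tr X=2k-n\}.
\]
Here $\Theta$ is any symmetric matrix.
The case $k=1$ is the Bingham distribution for axial data.

\medskip
A density $q$ satisfies the log-Sobolev inequality $\operatorname{LSI}(C)$ if, for all smooth $g$,
\[
\Ent_q(g^2):=\E_q[g^2\log g^2]-\E_q[g^2]\log\E_q[g^2]\le C\,\E_q|\nabla g|^2 .
\]
This implies the Poincar\'e inequality $\Var_q(g)\le\frac C2\E_q|\nabla g|^2$.
It passes to products and to $1$-Lipschitz images with the same constant. See \cite{bgl} for these facts.

The closest earlier result that we know is due to Zhang, Qian and Ma \cite{zqm}.
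They proved a log-Sobolev inequality for the von Mises--Fisher distribution on spheres, uniformly in the concentration.
Inequalities for other Gibbs measures on manifolds, under conditions on the potential, appear in \cite{lierdogdu,capel}.
Le et al.\ \cite{le} bound solutions of the Stein equation when $\operatorname{Ric}-\nabla^2\log q$ is positive.
As they observe, this restricts the concentration of a Fisher distribution.
On the computational side, efficient samplers are known for the Bingham distribution on the sphere \cite{ge} and for its analogues on unitary orbits \cite{lmv}, while \cite{kent} recommends Markov chains on $\SO(n)$ for $n>3$.
To our knowledge, no log-Sobolev inequality uniform in both $n$ and $\Theta$ was available for the matrix models.

\subsection{Stein Operators and Discrepancies}

In coordinate-free form, the three operators of \cite{xu} are
\[
\A_q^{(0)}h=h-\E_q[h],\qquad
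\A_q^{(1)}\mathbf f=\operatorname{div}\mathbf f+\langle\mathbf f,\nabla\log q\rangle,\qquad
\A_q^{(2)}u=\A_q^{(1)}\nabla u .
\]
Here $h,u$ are smooth functions and $\mathbf f$ is a smooth vector field.
The operator $\A_q^{(2)}$ generates the Langevin semigroup $P_t$.
This semigroup is self-adjoint on $L^2(q)$ and has a smooth positive kernel for $t>0$.

Let $p$ be a smooth positive density.
Stokes' theorem gives $\E_p[\A_q^{(1)}\mathbf f]=\E_p\langle\mathbf f,\nabla\log(q/p)\rangle$.
Kernel tests maximize this quantity over a ball in a reproducing kernel Hilbert space.
To study the operators independently of a kernel, we use
\[
\SD(p\|q)=\sup_{\E_p|\mathbf f|^2\le1}\E_p[\A_q^{(1)}\mathbf f]=\Big(\E_p\big|\nabla\log(p/q)\big|^2\Big)^{1/2}.
\]
The supremum is attained at a gradient field, so the second order operator gives the same value.
With bounded test functions the two orders give different discrepancies:
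\[
\SD^{(1)}_\infty(p\|q)=\sup_{|\mathbf f|\le1}\E_p[\A_q^{(1)}\mathbf f],\qquad
\SD^{(2)}_\infty(p\|q)=\sup_{|\nabla u|\le1}\E_p[\A_q^{(2)}u].
\]

\section{Stein Operators along Circles}\label{sec:circles}

In this section, we describe how the Langevin semigroup acts on a special family of closed geodesics.

\subsection{Circles in $\M$}

Let
\[
r(\varphi)=\begin{pmatrix}\cos\varphi&\sin\varphi\\-\sin\varphi&\cos\varphi\end{pmatrix},\qquad
s(\varphi)=\begin{pmatrix}\cos\varphi&\sin\varphi\\\sin\varphi&-\cos\varphi\end{pmatrix}.
\]
A \emph{circle} is a curve $\varphi\mapsto\pi(\omega,\varphi)$ of the following form:
\begin{align*}
\pi(\omega,\varphi)&=U\diag(r(\varphi),I_{n-2})\,W^\top,&\omega&=(U,W)\in\SO(n)^2,&&\text{on }\SO(n),\\
\pi(\omega,\varphi)&=U\diag(s(\varphi),D)\,U^\top,&\omega&=U\in\operatorname{O}(n),&&\text{on }\Gr(k,n),
\end{align*}
where $D=\diag(I_{k-1},-I_{n-k-1})$.
We call $\omega$ the frame of the circle.
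Any two points of $\M$ are joined by a chain of at most $n/2$ circles.
On $\SO(n)$, factor $X^\top X'$ into planar rotations.
On $\Gr(k,n)$, rotate one principal vector at a time.

Write $\osc=\max-\min$.
For a continuous function $u$ on $\M$, define
\begin{equation}\label{eq:seminorm}
[u]=\sup_\omega\ \osc_\varphi\, u(\pi(\omega,\varphi)),\qquad\text{so that}\qquad \osc_\M u\le\tfrac n2[u].
\end{equation}

The gradient flow of $\log q$ is a matrix Riccati equation, and such flows are classically known to act by linear fractional maps \cite{shayman}.
This underlies the following decomposition.

\begin{Proposition}\label{prop:split}
There is a diffusion generator $\mathcal H$ on the space of frames, with smooth coefficients not depending on $\varphi$, such that
\[
(\A_q^{(2)}u)\circ\pi=\big(\mathcal H+\partial_\varphi^2+b_\omega(\varphi)\partial_\varphi\big)(u\circ\pi)
\]
for all smooth $u$.
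Here $b_\omega(\varphi)=\alpha(\omega)\cos\varphi+\beta(\omega)\sin\varphi$ with smooth $\alpha,\beta$.
\end{Proposition}

Thus the frame moves autonomously.
Given its path, the position on the circle is a one-dimensional diffusion.
The dimension and the parameter enter this diffusion only through $\alpha$ and $\beta$.

\subsection{Contraction on the Circle}

We have no control over $\alpha$ and $\beta$.
The next theorem, which is the main step of the paper, shows that none is needed.

\begin{Theorem}\label{thm:circle}
There is an absolute constant $\eta\in(0,1)$ with the following property.
Let $\alpha,\beta:[0,1]\to\R$ be arbitrary continuous functions, and let
\[
\d\varphi_t=\big(\alpha(t)\cos\varphi_t+\beta(t)\sin\varphi_t\big)\d t+\sqrt2\,\d B_t,\qquad
Qg(x)=\E[g(\varphi_1)\mid\varphi_0=x].
\]
Then $\osc\log Qg\le\eta\,\osc\log g$ for every continuous positive $2\pi$-periodic $g$.
\end{Theorem}

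The statement is false for the drift $-\kappa\sin2\varphi$ with large $\kappa$, which has two wells.
For a drift of degree one, we show that a path can evade all moderate pushes of a second path only if its own trajectory is exponentially unstable.
Such trajectories are exponentially rare.

\begin{Corollary}\label{cor:contraction}
For all smooth $g>0$ and $h$ on $\M$,
\[
[\log P_1g]\le\eta\,[\log g],\qquad [P_th]\le\eta^{\lfloor t\rfloor}[h]\quad(t\ge0).
\]
\end{Corollary}

\begin{proof}
Let $\omega_t$ have generator $\mathcal H$.
Let $\d\varphi_t=b_{\omega_t}(\varphi_t)\d t+\sqrt2\,\d B_t$, with $B$ independent of $(\omega_t)$.
Proposition~\ref{prop:split} and It\^o's formula give
\[
P_tg(\pi(\omega_0,\varphi_0))=\E\big[g(\pi(\omega_t,\varphi_t))\big].
\]
The law of $(\omega_t)$ does not depend on $\varphi_0$.
Condition on this path and apply Theorem~\ref{thm:circle} to $g(\pi(\omega_1,\cdot))$.
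For any two values of $\varphi_0$, the conditional expectations at time $1$ have ratio at most $\exp(\eta[\log g])$.
Averaging preserves this bound, which proves the first claim.
Taking $g=e^{\varepsilon h}$ with $\varepsilon\to0$ gives $[P_1h]\le\eta[h]$.
The same representation gives $[P_th]\le[h]$ for every $t$.
\end{proof}

\section{Goodness of Fit on $\M$}\label{sec:gof}

\subsection{A Uniform Log-Sobolev Inequality}

The following theorem is our main result.

\begin{Theorem}\label{thm:lsi}
Let $C_0=2(1+\eta)/(1-\eta)$.
For every $n$, $k$ and $\Theta$, the distribution $q_\Theta$ on $\SO(n)$ or $\Gr(k,n)$ satisfies $\operatorname{LSI}(C_0)$.
On each of these manifolds, no constant smaller than $2$ is valid for all $\Theta$.
\end{Theorem}

To derive it, we apply Corollary~\ref{cor:contraction} to the Euler--Lagrange equation of an extremal function.
This device is borrowed.
It is used with Birkhoff's contraction ratio in \cite{gautier}, and with Lipschitz seminorms of log-densities in \cite{cms}.

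The value of $C_0$ produced by the proof is very large, and we have not tried to reduce it.
We conjecture that the best constant is $2$.
On $\SO(2)$, the alternative $p=q_{-\Theta}$ gives equality in Eq.\eqref{eq:main} with that constant, for every $\Theta$.

\begin{Corollary}\label{cor:gof}
Let $\operatorname{MMD}$ be computed with any kernel bounded by one. Then
\[
\KL(p\|q)\le\frac{C_0}4\SD(p\|q)^2,\qquad
W_2(p,q)\le\frac{C_0}2\SD(p\|q),
\]
\[
\operatorname{MMD}(p\|q)\le2\TV(p,q)\le\sqrt{C_0/2}\;\SD(p\|q).
\]
\end{Corollary}

\begin{proof}
Take $g^2=p/q$ in Theorem~\ref{thm:lsi}.
By \cite{otto}, $\operatorname{LSI}(C_0)$ implies $W_2^2\le C_0\KL$.
The last bound is Pinsker's inequality.
\end{proof}

The largest exact Bahadur slope of any test against $p$ is $2\KL(p\|q)$ \cite{bahadur}.
Hence an alternative against which some test has slope $\sigma$, even a test that knows the normalization constant, has $\SD^2\ge2\sigma/C_0$.
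This is a statement about population discrepancies.
The finite-sample power of a kernel test also depends on its kernel.

\paragraph{Other directional models}
For $k<n$, the matrix Langevin distribution on the Stiefel manifold of $k$-frames is the law of the first $k$ columns under a Fisher distribution.
The complex Bingham distribution on shape space $\mathbb{CP}^{m-1}$, with the quotient metric, is the image of a Bingham distribution on $\Gr(1,2m)$.
Both maps are $1$-Lipschitz.
So these models also satisfy $\operatorname{LSI}(C_0)$ and Corollary~\ref{cor:gof}, for all parameters.

\subsection{Models with Interactions}

Because Theorem~\ref{thm:lsi} holds for every linear term, the argument of Bauerschmidt and Bodineau \cite{bb} extends it to quadratic models.
Let $\M_1,\dots,\M_m$ be manifolds as above.
Regard $x\in\M_1\times\dots\times\M_m$ as a vector in the ambient Euclidean space with norm $|\cdot|$.

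\begin{Corollary}\label{cor:interaction}
Let $q(x)\propto\exp(\langle\theta,x\rangle+\frac12\langle x,Jx\rangle)$, where $J$ is self-adjoint and $\lambda_{\max}(J)-\lambda_{\min}(J)\le1/C_0$.
Then $q$ satisfies $\operatorname{LSI}(4C_0)$, for every $\theta$ and $m$.
\end{Corollary}

This covers weakly coupled graphical models on tori and on products of rotation groups.
Some restriction on $J$ is necessary.
The bivariate von Mises density proportional to $\exp(\lambda\sin x_1\sin x_2)$ concentrates equally on two points as $\lambda\to\infty$, so its log-Sobolev constant diverges.

\section{Comparison between Stein Operators}\label{sec:comparison}

\paragraph{Stein factors}
The zeroth and second order operators are linked by the Stein equation $\A_q^{(2)}u=\A_q^{(0)}h$.
Its solution can be bounded without any curvature condition.

\begin{Theorem}\label{thm:factor}
For smooth $h$, the mean-zero solution of the Stein equation satisfies
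\[
[u]\le C[h],\qquad\|u\|_\infty\le C\log n\,\|h\|_\infty .
\]
Moreover, $\TV(P_t(X,\cdot),q)\le\frac n2\eta^{\lfloor t\rfloor}$ for every starting point $X\in\M$.
\end{Theorem}

\begin{proof}
By Eq.\eqref{eq:seminorm} and Corollary~\ref{cor:contraction}, $\|P_th-\E_qh\|_\infty\le\min\{1,\frac n2\eta^{\lfloor t\rfloor}\}\osc h$.
This gives the last claim.
The other two follow from $u=-\int_0^\infty(P_th-\E_qh)\,\d t$, using Corollary~\ref{cor:contraction} for $[u]$.
\end{proof}

\paragraph{Sampling from the null}
In practice the zeroth order test needs samples from $q$.
By Theorem~\ref{thm:factor}, the Langevin diffusion provides them to accuracy $\varepsilon$ in time $O(\log(n/\varepsilon))$, from any start and for any $\Theta$.
We do not analyze discretization here.

\paragraph{First versus second order}
Xu and Matsuda \cite{xu} recommend the first order operator because it has more test functions.
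With bounded test functions, the difference is qualitative.

\begin{Theorem}\label{thm:orders}
The following statements hold.

1. On $\SO(n)$, we have $\TV(p,q_\Theta)\le Cn\,\SD^{(1)}_\infty(p\|q_\Theta)$ for all $p$ and $\Theta$.

2. On $\SO(3)$ with $\Theta=\diag(0,0,t)$,
\[
\sup_{p\ne q_\Theta}\frac{\TV(p,q_\Theta)}{\SD^{(2)}_\infty(p\|q_\Theta)}\to\infty\qquad(t\to\infty).
\]
\end{Theorem}

Part 1 is a Cheeger isoperimetric inequality.
The usual passage from a spectral gap to such an inequality needs a lower curvature bound, which deteriorates with $\Theta$.
We use stochastic localization \cite{eldan} instead.
We do not know whether the factor $n$ can be removed.

The proof of part 2 shows that the gradient of the solution of the Stein equation is not bounded uniformly in $\Theta$, even for a fixed linear $h$.
Thus Lipschitz bounds like those of \cite{le} cannot hold uniformly over the Fisher family.
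The seminorm $[\,\cdot\,]$ is a substitute for which uniform bounds do hold.

\clearpage
\appendix

\begin{center}
\Large Supplementary Material
\end{center}

\section{Proofs and Derivations}

\subsection*{Decomposition along Circles}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
On both manifolds,
\begin{equation}\label{eq:score}
\nabla\log q(X)=\Theta-X\Theta^\top X .
\end{equation}
The matrices $E_{ab}=e_ae_b^\top-e_be_a^\top$, $a<b$, form an orthonormal basis of the skew-symmetric matrices.
So do their conjugates by any orthogonal $U$.
We split matrices into blocks of sizes $2$ and $n-2$.

\emph{Rotation group.}
Let $R=\diag(r,I)=e^{\varphi E_{12}}$ and $X=URW^\top$. Then
\[
\Delta u(X)=\sum_{a<b}\partial_\varepsilon^2\big|_{\varepsilon=0}\,u(Ue^{\varepsilon E_{ab}}RW^\top).
\]
The term $(a,b)=(1,2)$ equals $\partial_\varphi^2(u\circ\pi)$.
The other terms are squares of vector fields in $U$ that do not depend on $\varphi$.

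For the drift, put $\Xi=U^\top\Theta W$. By Eq.\eqref{eq:score},
\[
U^\top\nabla\log q(X)\,W=\Xi-R\,\Xi^\top R=
\begin{pmatrix}\Xi_{11}-r\,\Xi_{11}^\top r&\Xi_{12}-r\,\Xi_{21}^\top\\ \Xi_{21}-\Xi_{12}^\top r&\Xi_{22}-\Xi_{22}^\top\end{pmatrix}.
\]
The upper left block is $b_\omega r'$ with $b_\omega=\tr(\Xi_{11}^\top r')$, by Eq.\eqref{eq:score} on $\SO(2)$.
Hence the whole matrix equals $\Omega R-R\,\widetilde\Omega+b_\omega\partial_\varphi R$, where
\[
\Omega=\begin{pmatrix}0&\Xi_{12}\\-\Xi_{12}^\top&\Xi_{22}-\Xi_{22}^\top\end{pmatrix},\qquad
\widetilde\Omega=\begin{pmatrix}0&\Xi_{21}^\top\\-\Xi_{21}&0\end{pmatrix}.
\]
These matrices are skew-symmetric and do not depend on $\varphi$.
So $\nabla\log q$ is the image under $\pi$ of the vector field $(\dot U,\dot W,\dot\varphi)=(U\Omega,W\widetilde\Omega,b_\omega)$.

\emph{Grassmann manifold.}
Let $S=\diag(s,D)$ and $X=USU^\top$. Then
\[
\Delta u(X)=\frac14\sum_{a<b}\partial_\varepsilon^2\big|_{\varepsilon=0}\,u(Ue^{\varepsilon E_{ab}}Se^{-\varepsilon E_{ab}}U^\top).
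\]
Indeed, the sum does not depend on the orthonormal basis of skew-symmetric matrices.
In an eigenbasis of $X$, the nonconstant curves are mutually orthogonal geodesics of speed $2$ that span the tangent space.
Conjugation by $e^{\varepsilon E_{12}}$ shifts $\varphi$ by $-2\varepsilon$, so the term $(1,2)$ is again $\partial_\varphi^2(u\circ\pi)$.

Put $\Xi=U^\top\Theta U$.
Expanding $\Xi_{11}$ in the basis $I,s,s'$ and using $ss'=-s's$ gives $\Xi_{11}-s\,\Xi_{11}s=b_\omega s'$ with $b_\omega=\tr(\Xi_{11}s')$.
Block multiplication then gives
\[
\Xi-S\,\Xi S=\Omega S-S\Omega+b_\omega\partial_\varphi S,\qquad
\Omega=\begin{pmatrix}0&\Xi_{12}D\\-D\,\Xi_{12}^\top&\frac12(\Xi_{22}D-D\,\Xi_{22})\end{pmatrix}.
\]
So $\nabla\log q$ is the image of $(\dot U,\dot\varphi)=(U\Omega,b_\omega)$.

In both cases, let $\mathcal H$ be the sum of all terms that act on the frame.
\end{proof}

\subsection*{Contraction on the Circle}

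\begin{proof}[Proof of Theorem~\ref{thm:circle}]
We first prove a Harnack-type inequality.
For every integer $N\ge10$, every continuous periodic $g\ge0$ and all $x,y$,
\begin{equation}\label{eq:harnack}
Qg(x)\le e^{19N}Qg(y)+e^{-N}\max g .
\end{equation}
By periodicity we may assume $y<x<y+2\pi$.

Write $b(t,\varphi)=\alpha(t)\cos\varphi+\beta(t)\sin\varphi$ and $b'=\partial_\varphi b$.
For a continuous path $w$ with $w(0)=0$, let $\Phi_t(x,w)\in\R$ solve
\[
\Phi_t=x+w(t)+\int_0^tb(\sigma,\Phi_\sigma)\,\d\sigma .
\]
The diffusion corresponds to $w=\sqrt2B$.
We have $\Phi_t(x+2\pi,w)=\Phi_t(x,w)+2\pi$.
By comparison for scalar equations, $\Phi_t(x,w)\le\Phi_t(\tilde x,\tilde w)$ whenever $x\le\tilde x$ and $\tilde w-w$ is Lipschitz and nondecreasing.

Let $I_j=[(j-1)/N,\,j/N]$ for $1\le j\le N$, and write $\langle F\rangle_j=N\int_{I_j}F(t)\,\d t$.
For $1\le j<N$, let $H_j$ be the path with $H_j(0)=0$ whose slope is $4N$ on $I_j\cup I_{j+1}$ and zero elsewhere.
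Consider the path from $x$ together with $2(N-1)$ pushed paths:
\[
x_t=\Phi_t(x,w),\qquad y_t^{j,+}=\Phi_t(y,w+H_j),\qquad y_t^{j,-}=\Phi_t(y+2\pi,w-H_j).
\]
Call $w$ \emph{bad} if no pushed path meets $x_t$ during $[0,1]$.
This means that $y_t^{j,+}<x_t<y_t^{j,-}$ for all $j$ and $t$.
Finally, put $J_t=\exp\int_0^tb'(\sigma,x_\sigma)\,\d\sigma$.

\emph{Step 1: bad paths are unstable.}
Let $w$ be bad and fix $j$.
Put $\delta_+=x_t-y_t^{j,+}$ and $\delta_-=x_t-y_t^{j,-}+2\pi$.
Badness and comparison give $0<\delta_+\le\delta_-<2\pi$.
Hence $z_\pm=\cot(\delta_\pm/2)$ are finite and $z_+\ge z_-$.

Because $b$ has degree one, $b(t,x_t-\delta)=b\cos\delta-b'\sin\delta$, where $b$ and $b'$ on the right are evaluated at $(t,x_t)$.
Therefore $\dot\delta_\pm=b(1-\cos\delta_\pm)+b'\sin\delta_\pm\mp\dot H_j$, or equivalently
\[
\dot z_\pm=-b-b'z_\pm\pm\tfrac12\dot H_j(1+z_\pm^2).
\]
Let $m=J(z_+-z_-)/2\ge0$.
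Subtracting the two equations and using $z_+^2+z_-^2\ge(z_+-z_-)^2/2$, we get
\[
\dot m\ge2N\big(J+m^2/J\big)\qquad\text{on }I_j\cup I_{j+1}.
\]
The first term, integrated over $I_j$, gives $m(j/N)\ge2\langle J\rangle_j>0$.
The second term gives $-\frac{\d}{\d t}(1/m)\ge2N/J$ on $I_{j+1}$, so $1/m(j/N)\ge2\langle J^{-1}\rangle_{j+1}$.
Thus $4\langle J\rangle_j\langle J^{-1}\rangle_{j+1}\le1$.

By Cauchy--Schwarz, $\langle J\rangle_i\langle J^{-1}\rangle_i\ge1$ for every $i$.
It follows that $\langle J\rangle_{j+1}\ge4\langle J\rangle_j$ for all $j<N$, and so
\begin{equation}\label{eq:unstable}
\langle J\rangle_N\,\langle J^{-1}\rangle_1\ge4^{N-1}\qquad\text{for every bad }w .
\end{equation}

\emph{Step 2: bad paths are rare.}
Let $\ell(t)=\min\{Nt,1\}$.
Write $\sqrt2B=w^0+\xi\ell$, where $\xi=\sqrt2B_{1/N}\sim\mathcal N(0,2/N)$ is independent of $w^0$.
Fix $w^0$, put $w^\xi=w^0+\xi\ell$, and define
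\[
\Psi(\xi)=\big\langle\Phi_\cdot(x,w^\xi)\big\rangle_N .
\]
Since $\partial_\xi\Phi_t=J_t\int_0^tJ_\sigma^{-1}\dot\ell(\sigma)\,\d\sigma$, we have $\Psi'(\xi)=\langle J\rangle_N\langle J^{-1}\rangle_1>0$.
By Eq.\eqref{eq:unstable}, $\Psi'(\xi)\ge4^{N-1}$ whenever $w^\xi$ is bad.

Suppose that $\xi\in[\xi_0,\xi_0+4]$ and $w^\xi$ is bad.
The path $w^{\xi_0}-(w^\xi-H_1)=H_1-(\xi-\xi_0)\ell$ is nondecreasing.
Hence, for all $t$,
\[
\Phi_t(x,w^\xi)<\Phi_t(y+2\pi,w^\xi-H_1)\le\Phi_t(y+2\pi,w^{\xi_0})\le\Phi_t(x,w^{\xi_0})+2\pi .
\]
So $\Psi(\xi)\le\Psi(\xi_0)+2\pi$.
Consequently, the bad values of $\xi$ in any interval of length $4$ have Lebesgue measure at most $2\pi\,4^{1-N}$.
Sum over the intervals $[4i-2,4i+2]$, $i\in\mathbb Z$, bounding the Gaussian density by its maximum on each.
This gives
\[
\P(\text{bad})\le2\pi\,4^{1-N}\sqrt{\frac N{4\pi}}\Big(1+2\sum_{i\ge1}e^{-N(2i-1)^2}\Big)\le10\sqrt N\,4^{-N}.
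\]

\emph{Step 3: change of measure.}
Fix $j$ and a sign.
Let $G$ be the event that $y^{j,\pm}$ meets $x_t$ during $[0,1]$.
Let $\tau$ be the first meeting time, with $\tau=1$ off $G$.
Stop the push at $\tau$ by setting $\tilde w(t)=w(t)\pm H_j(t\wedge\tau)$.
On $G$, uniqueness of solutions gives $\Phi_1(y,\tilde w)=x_1$ modulo $2\pi$.

Let $M_t=2^{-1/2}\int_0^{t\wedge\tau}\dot H_j\,\d B$, and let $V\le16N$ be its quadratic variation at time $1$.
Put $\Lambda=\exp(\mp M_1-V/2)$.
By Girsanov's theorem, $\tilde w/\sqrt2$ is a Brownian motion under $\Lambda\,\d\P$.
Thus $\E[\Lambda\,g(\Phi_1(y,\tilde w))]=Qg(y)$.
Also $\E[\Lambda^{-1}]=\E[e^{\pm M_1-V/2}e^{V}]\le e^{16N}$, so $\P(\Lambda<e^{-18N})\le e^{-2N}$.
Therefore
\[
\E[g(x_1)\mathbf 1_G]\le e^{18N}Qg(y)+e^{-2N}\max g .
\]
Sum over $j$ and the two signs, and add the bad event:
\[
Qg(x)\le2Ne^{18N}Qg(y)+\big(2Ne^{-2N}+10\sqrt N\,4^{-N}\big)\max g .
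\]
For $N\ge10$ we have $2N\le e^N$, and the bracket is at most $e^{-N}$.
This proves Eq.\eqref{eq:harnack}.

\emph{Step 4: conclusion.}
Normalize $\min g=1$ and $\max g=e^L$ with $L>0$, so that $Qg\ge1$.

If $L\ge200$, take $N=\lfloor L/20\rfloor$ in Eq.\eqref{eq:harnack}. Then
\[
\frac{Qg(x)}{Qg(y)}\le e^{19N}+e^{L-N}\le2e^{L-N}\le e^{0.96L}.
\]

If $L<200$, let $f=(g-1)/(e^L-1)\in[0,1]$ and $\varepsilon=e^{-191}$.
We claim that $Qf(x)-Qf(y)\le1-\varepsilon$.
This is clear if $Qf(y)\ge\varepsilon$.
Otherwise, Eq.\eqref{eq:harnack} with $N=10$ gives $Qf(x)\le e^{-1}+e^{-10}$.
Using $1-e^{-L}\ge L/(1+L)$, we obtain
\[
\frac{Qg(x)}{Qg(y)}\le1+(1-\varepsilon)(e^L-1)=e^L\big(1-\varepsilon(1-e^{-L})\big)\le e^{(1-\varepsilon/201)L}.
\]
The theorem follows with $\eta=1-\varepsilon/201$.
\end{proof}

\subsection*{The Log-Sobolev Inequality}

\begin{proof}[Proof of Theorem~\ref{thm:lsi}]
Let $\rho=1+1/\eta>2$, and let $\lambda$ be the norm of $P_1:L^2(q)\to L^\rho(q)$.
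This operator is compact and has a positive kernel.
So the norm is attained at some $g\ge0$ with $\|g\|_2=1$.
The Euler--Lagrange equation is
\[
P_1\big((P_1g)^{\rho-1}\big)=\lambda^\rho g .
\]
In particular, $g$ is smooth and positive.
Applying Corollary~\ref{cor:contraction} twice gives
\[
[\log g]\le\eta(\rho-1)[\log P_1g]\le\eta^2(\rho-1)[\log g]=\eta\,[\log g].
\]
Hence $[\log g]=0$.
By Eq.\eqref{eq:seminorm}, $g$ is constant, and so $\lambda=1$.

The passage from hypercontractivity to the log-Sobolev inequality is standard \cite[Section 5.2]{bgl}.
We recall it to identify the constant.
For real $y$, the operator $P_{iy}$ is unitary on $L^2(q)$, so $\|P_{1+iy}\|_{2\to\rho}\le1$.
Complex interpolation gives $\|P_t\|_{2\to\rho(t)}\le1$ for $0\le t\le1$, where $1/\rho(t)=(1-t)/2+t/\rho$.
Let $g$ be smooth and positive with $\|g\|_2=1$.
Differentiating $\log\|P_tg\|_{\rho(t)}\le0$ at $t=0$ gives
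\[
\tfrac14\rho'(0)\Ent_q(g^2)\le\E_q|\nabla g|^2 .
\]
Here $4/\rho'(0)=2\rho/(\rho-2)=C_0$.
A general smooth $g$ is handled through $\sqrt{g^2+\varepsilon}$.

For the lower bound, take $\Theta=\diag(0,0,tI)$ on $\SO(n)$ and $\Theta=\diag(0,0,tD)$ on $\Gr(k,n)$.
The maximizers of $q_\Theta$ form the circle with identity frame, and $q_\Theta$ is invariant under the rotations of this circle.
So $q_\Theta$ tends to the uniform distribution on it as $t\to\infty$.
The function $g=X_{11}$ has $|\nabla g|^2=1-X_{11}^2$ and equals $\cos\varphi$ on the circle.
Thus $\Var_q(g)$ and $\E_q|\nabla g|^2$ both tend to $1/2$.
The Poincar\'e inequality forces the log-Sobolev constant to be at least $2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:interaction}]
We follow \cite{bb}.
Since $|x|$ is constant, we may add a multiple of the identity to $J$ so that its spectrum lies in $[\frac1{2C_0},\frac3{2C_0}]$.
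Let $\mu_y\propto e^{\langle\theta+y,x\rangle}$, with normalization constant $Z(y)$.
Gaussian integration gives
\[
q=\int\mu_y\,\nu(\d y),\qquad\nu(y)\propto e^{-\langle y,J^{-1}y\rangle/2}Z(y).
\]
Each $\mu_y$ is a product measure and satisfies $\operatorname{LSI}(C_0)$.
Hence $\nabla^2\log Z=\operatorname{Cov}(\mu_y)\preceq\frac{C_0}2I$, and $-\nabla^2\log\nu\succeq\frac{C_0}6I$.
By the Bakry--\'Emery criterion \cite{bgl}, $\nu$ satisfies $\operatorname{LSI}(12/C_0)$.

For smooth $g>0$, let $F(y)=\E_{\mu_y}[g^2]$.
Then $\nabla\log F$ is the difference between the means of $g^2\mu_y/F$ and $\mu_y$.
Its norm is at most their $W_2$ distance, which is at most $C_0(\E_{\mu_y}|\nabla g|^2/F)^{1/2}$ as in Corollary~\ref{cor:gof}.
So $|\nabla\sqrt F|^2\le\frac14C_0^2\,\E_{\mu_y}|\nabla g|^2$, and
\[
\Ent_q(g^2)=\E_\nu\big[\Ent_{\mu_y}(g^2)\big]+\Ent_\nu(F)\le(C_0+3C_0)\,\E_q|\nabla g|^2 .\qedhere
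\]
\end{proof}

\section{More on First and Second Order Operators}

\subsection*{Bounded Vector Fields}

\begin{proof}[Proof of Theorem~\ref{thm:orders}, part 1]
For an open set $A\subset\SO(n)$ with smooth boundary, let $\Per_\Theta(A)=\int_{\partial A}q_\Theta$.
We prove that
\begin{equation}\label{eq:cheeger}
\Per_\Theta(A)\ge\frac cn\min\{q_\Theta(A),1-q_\Theta(A)\}.
\end{equation}
By the coarea formula, this implies $\E_q|g-\E_qg|\le Cn\,\E_q|\nabla g|$ for smooth $g$.
The choice $g=p/q$ then gives the claim, because $\SD_\infty^{(1)}=\E_p|\nabla\log(p/q)|$.

Write $V_\Theta(X)=\tr(\Theta^\top X)$ and $\mathcal E_\Theta=\max V_\Theta-V_\Theta$.
After multiplying by rotations on both sides, $\Theta=\diag(\theta_1,\dots,\theta_n)$ with $|\theta_1|\le\theta_2\le\dots\le\theta_n$, and $I$ is a mode.
Put $a(\Theta)=\theta_1+\theta_2\ge0$.
When $a(\Theta)>0$ the mode is unique, and we let $\mathcal B_\Theta$ be the set of points within Frobenius distance $1$ of it.

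\emph{Step 1: isoperimetry near the mode.}
Almost every rotation can be written uniquely as $X=(\sqrt{I+Y^2}+Y)^2$, with $Y$ skew-symmetric and $\|Y\|_{\rm op}<1$.
If $X$ has rotation angles $\varphi_j\in[0,\pi)$, then the singular values of $Y$ are $\sin(\varphi_j/2)$.
The symmetric part of $X$ is $I-2Y^\top Y$. Hence
\begin{equation}\label{eq:chart}
\mathcal E_\Theta(X)=2\tr(\Theta Y^\top Y)=2\sum_{i<j}(\theta_i+\theta_j)Y_{ij}^2,\qquad\|X-I\|_F=2\|Y\|_F .
\end{equation}
Compare Weyl's integration formulas on the group and on its Lie algebra.
The Vandermonde factors agree, so Haar measure has density in $Y$ proportional to
\[
\prod_j\frac1{\cos(\varphi_j/2)}=\exp\tr\gamma(iY),\qquad\gamma(u)=-\tfrac14\log(1-u^2).
\]
On $[-\frac12,\frac12]$ we have $\gamma''\le2$.
So $\|Y\|_F^2-\tr\gamma(iY)$ is convex on the ball $\|Y\|_F\le\frac12$, which corresponds to $\mathcal B_\Theta$.

If $a(\Theta)\ge2$, the negative log-density of $Y$ therefore has Hessian at least $a(\Theta)$ on this ball.
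A distribution on a convex set with this property has Cheeger constant at least $c\sqrt{a(\Theta)}$ \cite{bl}.
The map $Y\mapsto X$ is $C$-Lipschitz on the ball.
Thus, with $v=q_\Theta(A)$,
\begin{equation}\label{eq:local}
\Per_\Theta(A)\ge c\sqrt{a(\Theta)}\,\big(v(1-v)-q_\Theta(\mathcal B_\Theta^c)\big)\qquad\text{if }a(\Theta)\ge2 .
\end{equation}

\emph{Step 2: the energy.}
By Eq.\eqref{eq:chart}, $\mathcal E_\Theta(X)=2\sum_j\tr(\Theta\Pi_j)\sin^2(\varphi_j/2)$, where $\Pi_j$ projects onto the $j$th rotation plane.
Each $\tr(\Theta\Pi_j)$ is at least $a(\Theta)\ge0$, and $\sin^2(\varphi_j/4)\le\frac12\sin^2(\varphi_j/2)$.
So $\mathcal E_\Theta(X^{1/2})\le\frac12\mathcal E_\Theta(X)$.
Since $\SO(n)$ has nonnegative Ricci curvature, Bishop's comparison theorem shows that $X\mapsto X^{1/2}$ has Jacobian at least $2^{-n^2/2}$.
Hence $\int e^{-\mathcal E_\Theta/2}\le2^{n^2/2}\int e^{-\mathcal E_\Theta}$, that is,
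\begin{equation}\label{eq:energy}
\E_{q_\Theta}\big[e^{\mathcal E_\Theta/2}\big]\le2^{n^2/2}.
\end{equation}

\emph{Step 3: sets of probability one half.}
Let $X\sim q_\Theta$, and let $\Gamma$ be an independent matrix of standard Gaussians.
Put $\Theta'=\Theta+TX+\sqrt T\,\Gamma$, where $T=Kn^2$ for a large absolute constant $K$.
Because $\|X\|_F$ is constant, the conditional law of $X$ given $\Theta'$ is $q_{\Theta'}$.
In particular, $\Per_\Theta(A)=\E[\Per_{\Theta'}(A)]$.

Let $G=\{\mathcal E_\Theta(X)+\|\Gamma\|_F^2\le T/4\}$.
By Eq.\eqref{eq:energy} and Markov's inequality, $\P(G^c)\le2^{n^2}e^{-T/16}\le e^{-T/32}$.
On $G$, every rotation $X'$ at Frobenius distance $d$ from $X$ satisfies
\[
V_{\Theta'}(X)-V_{\Theta'}(X')\ge-\mathcal E_\Theta(X)+\tfrac T2d^2-\sqrt T\|\Gamma\|_F\,d\ge\tfrac T4(d^2-1).
\]
So any mode of $q_{\Theta'}$ is within distance $1$ of $X$.
In the coordinates that diagonalize $\Theta'$, the point $X'=\diag(-1,-1,I)$ has $\mathcal E_{\Theta'}(X')=2a(\Theta')$ and $d\ge2\sqrt2-1$.
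We conclude that, on $G$, both $a(\Theta')\ge T/4$ and $X\in\mathcal B_{\Theta'}$ hold.

With $v'=q_{\Theta'}(A)$, Eq.\eqref{eq:local} now gives
\[
\Per_{\Theta'}(A)\ge c\sqrt T\,\big(v'(1-v')-\P(G^c\mid\Theta')\big).
\]
This also holds when $a(\Theta')<T/4$, since the conditional probability is then one.

To bound $\E[v'(1-v')]$ we use a known heat flow estimate \cite{ccsw}.
By Theorem~\ref{thm:lsi}, $q_\Theta$ has Poincar\'e constant at most $C_0$ for the Frobenius norm on $\R^{n\times n}$.
So the law of $Z_\sigma=X+\sqrt\sigma\,\Gamma$ has Poincar\'e constant at most $C_0+\sigma$.
The function $f_\sigma(z)=\P(X\in A\mid Z_\sigma=z)$ is a ratio of two solutions of the heat equation, which yields
\[
\frac{\d}{\d\sigma}\Var f_\sigma(Z_\sigma)=-\E\|\nabla f_\sigma(Z_\sigma)\|_F^2\le-\frac{\Var f_\sigma(Z_\sigma)}{C_0+\sigma}.
\]
Suppose $q_\Theta(A)=1/2$ and integrate up to $\sigma=1/T$.
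We get $\E[v'(1-v')]=\frac14-\Var v'\ge1/(4+4C_0T)$.
For $K$ large, it follows that
\[
\Per_\Theta(A)\ge c\sqrt T\Big(\frac1{4+4C_0T}-e^{-T/32}\Big)\ge\frac{c'}n ,
\]
where $c'>0$ is absolute.

\emph{Step 4: all sets.}
Let $v=q_\Theta(A)<1/2$.
Put $\Theta_t=\Theta+tX+B_t$, with $B$ an independent matrix Brownian motion.
Then $q_{\Theta_t}$ is the conditional density of $X$ given the path up to time $t$.
So $\Per_{\Theta_t}(A)$ is a nonnegative martingale, and $q_{\Theta_t}(A)$ is a continuous martingale converging to $\mathbf 1_A(X)$.
The latter reaches $1/2$ with probability $2v$.
Step 3 applies at that time, because it holds for every parameter.
Optional stopping gives $\Per_\Theta(A)\ge2vc'/n$.
Taking complements completes the proof of Eq.\eqref{eq:cheeger}.
\end{proof}

\subsection*{Bounded Gradient Fields}

\begin{proof}[Proof of Theorem~\ref{thm:orders}, part 2]
Write $q_t\propto e^{tX_{33}}$ and $L_t=\A^{(2)}_{q_t}=\Delta+t\langle\nabla X_{33},\nabla\,\cdot\,\rangle$.
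Consider
\[
h(X)=X_{11}+X_{22}+i(X_{12}-X_{21}).
\]
For $R=\diag(r(\varphi),1)$ we have $h(RX)=h(XR)=e^{i\varphi}h(X)$.
In Euler angles, $|h|=1+X_{33}$.
Both multiplications preserve $q_t$, so $\E_{q_t}[h]=0$.
Let $u_t$ be the mean-zero solution of $L_tu_t=h$.
By uniqueness, $u_t(RXR)=e^{2i\varphi}u_t(X)$.
If $X_{33}=-1$, then $RXR=X$.
Therefore $u_t$ vanishes on $\{X_{33}=-1\}$.

Suppose that the supremum in the theorem is at most some $K<\infty$ along a sequence $t\to\infty$.
Given a smooth real $\psi$ with $\E_{q_t}[\psi]=0$, solve $L_tg=\psi$ with $\E_{q_t}[g]=0$.
Take $p=(1+\varepsilon g)q_t$ for small $\varepsilon>0$.
Self-adjointness and $|h|\le2$ give
\[
\big|\E_{q_t}[u_t\psi]\big|=\big|\E_{q_t}[hg]\big|\le\frac4\varepsilon\TV(p,q_t)\le4K\sup_{|\nabla f|\le1}\E_{q_t}[f\psi].
\]
Letting $\psi q_t$ tend weakly to a difference of two point masses shows that $u_t$ is $4K$-Lipschitz.

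A subsequence of $u_t$ thus converges uniformly to a Lipschitz function $u$.
Dividing $L_tu_t=h$ by $t$ gives $\langle\nabla X_{33},\nabla u\rangle=0$ in the sense of distributions.
So $u$ is constant along the gradient flow of $X_{33}$.
Since $|\nabla X_{33}|^2=1-X_{33}^2$, every trajectory in $\{X_{33}<1\}$ approaches $\{X_{33}=-1\}$ in backward time.
Hence $u=0$.

On the other hand, $\Delta h=-2h$, and Eq.\eqref{eq:score} gives $\langle\nabla X_{33},\nabla h\rangle=(1-X_{33})h$.
Under Haar measure $X_{33}$ is uniform on $[-1,1]$, so $t\,\E_{q_t}[1-X_{33}]\le1$ and $\E_{q_t}|h|^2\ge1$.
Therefore $\E_{q_t}|L_th|\le6$, and
\[
1\le\E_{q_t}|h|^2=\E_{q_t}[u_tL_t\bar h]\le6\|u_t\|_\infty .
\]
This contradicts the uniform convergence of the subsequence to zero.
\end{proof}

\end{document}
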